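# How Much Can Causal Bounds Improve a Bandit Algorithm? Minimax Regret with Confounded and Selection Biased Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers bandit learning after biased offline data have been reduced to one valid interval for each mean reward. Huang and Wu (2023) use such causal bounds to truncate LinUCB, but the bounds affect their $\tilde O(d\sqrt T)$ guarantee only inside logarithms. We determine how the optimal regret depends on the bounds. From the intervals and features we derive an explicit critical radius $\epsilon_T$, and we give a linear contextual algorithm with regret $\tilde O(T\epsilon_T)$. For every table of intervals, every dimension $d\ge2$ and every horizon, this is optimal up to logarithmic factors in the worst case over features. For multi-armed bandits, and for contexts with no shared structure, the minimax regret lies between $T\epsilon_T/32$ and $6T\epsilon_T$ for every table. We also show that truncation can incur regret of order $\sqrt{dT}$ when the optimal regret is at most one.

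## 1 Introduction

Logged data are often available before a bandit agent starts to act. Under confounding and selection biases, these data generally do not identify the mean rewards, but they can confine each mean to an interval. Huang and Wu (2023) derive such intervals from a causal graph and pass them to LinUCB-PCB, which truncates each upper confidence bound at the causal upper bound.

Their main regret guarantee, Theorem 5, has order $d\sqrt T\log T$. The intervals enter it only through a feature norm inside the logarithms, so it does not say how much they are worth. Other work on bandits with mean bounds removes arms that cannot be optimal, truncates indices, or narrows confidence widths.

These steps leave a gain unused. An arm can be worth ignoring even though it may be optimal, because its largest possible advantage does not repay the cost of testing it. That cost depends on how many other arms need testing, on their features, and on the reward level at which they can be tied. We combine these effects into one number and prove that it governs the minimax regret.

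We make three contributions:

1. We replace Theorem 5 of Huang and Wu by a bound $\tilde O(T\epsilon_T)$. Here $T\epsilon_T\le\sqrt{dT}/2$, and it can be smaller by a polynomial factor.
2. We prove a lower bound for every table of intervals. No guarantee stated in terms of the table, $d$ and $T$ can improve ours by more than logarithmic factors.
3. Without linear structure, we remove the logarithms and determine the minimax regret of every table up to a universal constant.

## 2 Background

There is a finite set $\mathcal C$ of contexts, there are $K\ge2$ arms, and the horizon is $T\ge3$. Each arm is an intervention in a structural causal model, with mean reward
$$\mu_{c,a}=\mathbb E[Y\mid do(X=a),c].$$
In round $t$ the agent sees $c_t$ and pulls $a_t$. It receives a fresh reward in $[0,1]$ whose law depends only on $(c_t,a_t)$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_{c_t,a}-\mu_{c_t,a_t}\Big).$$
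Unless stated otherwise, the context sequence is arbitrary but fixed in advance. By conditioning, our upper bounds also cover i.i.d. contexts.

**Prior Causal Bounds.** The agent knows a *table* of intervals with $\mu_{c,a}\in[L_{c,a},U_{c,a}]\subseteq[0,1]$. Any valid bounding method may supply it.

**Linear Rewards.** The agent knows features $x_{c,a}\in\mathbb R^d$, and $\mu_{c,a}=\langle\theta,x_{c,a}\rangle$ for an unknown $\theta$. We need no norm bounds. We consider only features for which some $\theta$ agrees with the table. If all features are linearly independent, every choice of means within the intervals is possible. We call this case *unstructured*. With one context it is the $K$-armed bandit.

The minimax regret $\mathfrak R_T$ is the infimum over policies of the supremum of $R_T$ over context sequences and reward laws consistent with the table and features. Our lower bounds use Bernoulli rewards, as in the model of Huang and Wu.

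We write $v(m)=m(1-m)$. This function is concave and 1-Lipschitz on $[0,1]$, and a reward with mean $m$ has variance at most $v(m)$. The letter $C$ denotes a universal constant.

## 3 Related Works

**Bandits with Causal Bounds.** Zhang and Bareinboim (2017) truncate confidence indices at causal bounds, an approach also presented by Bareinboim, Zhang and Lee (2026). Sharma et al. (2020) observe that mean bounds reduce the noise level. Their linear algorithm improves the guarantee of Abbasi-Yadkori et al. (2011) by a constant factor.

The closest work is Gong, You and Zhang (2023). They discard arms whose upper bound is below the best lower bound and truncate the remaining indices. They prove gap-dependent and minimax upper and lower bounds, and they treat contextual function approximation by pruning functions and arms. Our rate also accounts for how far each surviving arm could exceed the best lower bound. Section 7 shows that this can change the rate polynomially when no arm can be discarded, and that truncation can miss the gain.

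**Bandits with Shifted Offline Data.** Cheung and Lyu (2024), Han et al. (2026) and Zhou, Wu et al. (2026) assume offline samples together with a bound on their bias. Their guarantees are expressed through that bound and the offline coverage. Ours depend on the positions of arbitrary intervals.

**General Complexity Measures.** For convex model classes, the decision-estimation coefficient describes the difficulty of learning up to a factor logarithmic in the number of decisions (Foster et al. 2021; Chen et al. 2024). With one context, this gives an implicit description of our problem up to logarithms. With many contexts, the decisions are policies and the factor can be polynomial in the dimension.

## 4 Algorithm Framework

The offline phase turns the table into a tolerance $\epsilon$. The online phase ignores advantages of at most $\epsilon$ and learns only about the remaining arms.

In each context, number the arms so that $U_{c,1}\ge\dots\ge U_{c,K}$. Put $\ell_c=\max_aL_{c,a}$, and fix an arm attaining this maximum, called the *safe arm*.

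**Definition 1 (Active Pairs).** At tolerance $\epsilon\ge0$, context $c$ is *open* if $U_{c,2}>L_{c,1}+\epsilon$. A pair $(c,a)$ is *active* if $c$ is open and $U_{c,a}>\ell_c+\epsilon$. We write $r(\epsilon)$ for the rank of the features of the active pairs.

If a context is not open, arm 1 is within $\epsilon$ of optimal, and our algorithms pull it. In an open context, every inactive arm has mean at most $\ell_c+\epsilon$. It therefore suffices to compete with the active arms and with the known value $\ell_c$, which the safe arm guarantees.

## 5 Deriving the Critical Radius from Causal Bounds

In an open context $U_{c,2}\ge\ell_c$, since $U_{c,2}>L_{c,1}$ and $U_{c,2}\ge L_{c,a}$ for $a\ge2$. Each active pair thus has a nonempty interval
$$M_{c,a}=\big[\ell_c,\ \min\{U_{c,a},U_{c,2}\}\big].$$
These are the levels at which the table allows arm $a$ to be tied for best.

**Definition 2 (Critical Radius).** A *configuration* is a set $I$ of active pairs together with levels $m_c$ such that $m_c\in M_{c,a}$ for all $(c,a)\in I$. Its *weight* is $\sum_{(c,a)\in I}v(m_c)$. Let $W(\epsilon)$ be the largest weight of a configuration whose features are linearly independent. The *critical radius* is
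$$\epsilon_T=\min\{\epsilon\ge0:\ W(\epsilon)\le T\epsilon^2\}.$$
Define $W^{(d)}$ and $\epsilon_T^{(d)}$ in the same way, with linear independence replaced by $|I|\le d$.

The minimum exists because $W$ is a nonincreasing, right-continuous step function that vanishes at 1. We have $W\le W^{(d)}\le d/4$, and $W^{(d)}$ depends only on the table and $d$. In the unstructured case,
$$W(\epsilon)=\sum_cW_c(\epsilon),\qquad W_c(\epsilon)=\max_{m\in[0,1]}\ v(m)\,\#\{a:\ (c,a)\text{ active},\ m\in M_{c,a}\}.$$

**Theorem 1 (Minimax Regret with Prior Causal Bounds).** Let $b=\min\{\log(KT),\,d\log T\}$. The following hold for every table and every $T\ge3$.

(a) For every choice of features in $\mathbb R^d$,
$$\mathfrak R_T\le C\sqrt b\,\log T\cdot T\epsilon_T\le C\sqrt b\,\log T\cdot T\epsilon_T^{(d)}.$$

(b) For $d\ge2$, the supremum of $\mathfrak R_T$ over features in $\mathbb R^d$ is at least $T\epsilon_T^{(d)}/64$.

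(c) In the unstructured case,
$$T\epsilon_T/32\le\mathfrak R_T\le6\,T\epsilon_T.$$

Theorem 1 follows from the three theorems of the next section. **All proofs are in the Appendix.**

## 6 Online Bandit Learning at the Critical Radius

### 6.1 A Linear Algorithm with Prior Causal Bounds

Fix $\epsilon\in(0,1)$ and let $r=r(\epsilon)$. If $r=0$, every active arm has mean zero. Pulling the safe arm in open contexts and arm 1 elsewhere then gives $R_T\le\epsilon T$. Assume from now on that $r\ge1$.

Choose $r$ active features such that every active feature is a combination of them with coefficients in $[-2,2]$. A basis of maximum volume has this property, and a basis with this property can be found in polynomial time (Awerbuch and Kleinberg 2008). Let $z_{c,a}$ be the coefficient vector, and let $\vartheta\in[0,1]^r$ list the means of the basis pairs. For active pairs,
$$\mu_{c,a}=\langle\vartheta,z_{c,a}\rangle,\qquad\|\vartheta\|_2\le\sqrt r,\qquad\|z_{c,a}\|_2\le2\sqrt r.$$
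Write $\|z\|_A=\sqrt{z^\top Az}$, and set
$$J=\lceil\log_2(1/\epsilon)\rceil,\qquad Q=(5r^2T/\epsilon)^r,\qquad\Lambda=\log(2r^2T/\epsilon),$$
$$\beta=\log\big(2JT^2\min\{K,Q\}\big),\qquad\delta_j=2^{-j},\qquad\tau_j=\frac{\delta_j}{6\sqrt\beta}.$$
Each open context receives a virtual arm 0 with known value $\mu_{c,0}=\ell_c$. Playing it means pulling the safe arm.

The layers of Algorithm 1 come from Auer (2002) and Chu et al. (2011). Weighting observations by variance and uncertainty follows Zhou and Gu (2022) and Zhao et al. (2023). We add the active set, the virtual arm, and an analysis that charges exploration to $W(\epsilon)$.

**Algorithm 1 (SupLin-PCB).** Start with $A_j=I_r/r$ and $f_j=0\in\mathbb R^r$ for $j\le J$. If the current context $c$ is not open, pull arm 1. Otherwise let $\mathcal B_1$ consist of arm 0 and the active arms, and put $\hat m_0=1/2$. For $j=1,\dots,J$:

1. If $|\mathcal B_j|=1$, play its element and end the round.
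2. *Explore.* If some $a\in\mathcal B_j\setminus\{0\}$ has $\|z_{c,a}\|_{A_j^{-1}}>\tau_j$, pull the first such arm and observe $Y$. With $z=z_{c,a}$, put
$$s=v(\hat m_{j-1})+10\delta_j,\qquad w=\frac{\tau_j}{s\,\|z\|_{A_j^{-1}}}.$$
Add $wzz^\top$ to $A_j$, add $wYz$ to $f_j$, and end the round.
3. *Eliminate.* Otherwise put $\hat\mu_0=\ell_c$. For $a\in\mathcal B_j\setminus\{0\}$, let $\hat\mu_a$ be $z_{c,a}^\top A_j^{-1}f_j$ clipped to $[0,1]$. Set
$$\hat m_j=\max_{a\in\mathcal B_j}\hat\mu_a,\qquad\mathcal B_{j+1}=\{a\in\mathcal B_j:\hat\mu_a\ge\hat m_j-2\delta_j\}.$$

If the loop finishes, play any element of $\mathcal B_{J+1}$.

**Theorem 2 (Regret of SupLin-PCB).** Algorithm 1 satisfies
$$R_T\le5\epsilon T+C\beta\Lambda\left(\frac{W(\epsilon)}{\epsilon}+r(\epsilon)J\right).$$
If it is run with $\beta=\log(2JT^2Q)$, the same bound holds for contexts chosen adaptively.

Even without informative bounds, $W\le d/4$ and the choice $\epsilon=\sqrt{db\log T/T}$ give
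$$R_T=O\big(\sqrt{dTb\log T}+db\log^2T\big).$$
The leading term never exceeds the order $d\sqrt T\log T$ of Huang and Wu's Theorem 5.

### 6.2 Removing the Logarithms for Unstructured Rewards

**Algorithm 2 (Bonus-PCB).** Treat each context separately, and pull arm 1 if it is not open. In an open context, each active arm keeps a count $N_a$ and a total reward $H_a$, both initially zero. Its index is
$$B_a=\max\{m\in[0,U_{c,a}]:\ N_am\le H_a+v(m)/\epsilon\}.$$
If some index exceeds $\ell_c$, pull an arm with the largest index and update its count and total. Otherwise pull the safe arm and update nothing.

**Theorem 3 (Regret of Bonus-PCB).** In the unstructured case, for every $\epsilon>0$,
$$R_T\le\epsilon T+\frac{W(\epsilon)}\epsilon+r(\epsilon)\le\epsilon T+\frac{5W(\epsilon)}\epsilon.$$

For one context and intervals $[0,1]$, this gives $\sqrt{KT}+K$, which recovers the classical rate of Audibert and Bubeck (2009). The proof tracks the lowest value of the best arm's index, in the spirit of Weber's (1992) prevailing charge. Bayati et al. (2020) used ruin probabilities to analyze greedy play, and Zhou, Li and Wang (2026) study tuned greedy policies. Our bonus depends on the level $m$ being tested, which is what produces $W$.

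### 6.3 A Lower Bound for Every Table

**Theorem 4.** Fix $\epsilon>0$ and a configuration $(I,(m_c))$ of weight $\omega$. There are a context sequence and a prior on Bernoulli means within the table such that:

- at most $|I|$ of the means are random under the prior;
- every policy has prior-averaged regret at least $\frac1{32}\min\{\epsilon T,\ \omega/\epsilon\}$.

The change of measure is that of Auer, Cesa-Bianchi, Freund and Schapire (2002). The additional step is to fit the hard instances inside arbitrary intervals while keeping a constant fraction of the variance.

## 7 Analytical Evaluation

The first three comparisons use one context and unstructured rewards.

**No Arm Can Be Discarded.** Fix $\gamma>0$. Give arm $K$ the interval $[\frac12,\frac12]$, and give arm $a<K$ the interval $[0,\frac12+\frac12a^{-\gamma}]$. Every arm can be optimal, and all intervals but one are wider than $\frac12$. Here $W(\epsilon)=\frac14\#\{a<K:a^{-\gamma}>2\epsilon\}$, so
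$$\mathfrak R_T\asymp_\gamma\min\big\{\sqrt{KT},\ T^{(\gamma+1)/(2\gamma+1)}\big\}.$$
For $\gamma=1$ and $K=T$, this is $T^{2/3}$. A bound that uses only the number of surviving arms and the largest width is linear in $T$.

**Unrestricted Confounding and Selection.** Let $Y$ be binary, let $S$ indicate selection, and let $K\ge3$. Suppose the masses $P(X=a,Y=y,S=1)$ are known. The assumption-free bounds of Manski (1990) take the form
$$L_a=P(X=a,Y=1,S=1),\qquad U_a=1-P(X=a,Y=0,S=1).$$
Put $\eta=1-\ell$. Since $\sum_a(1-U_a)\le\eta$, at least $K-1$ arms have $U_a\ge1-\eta/2$. Using the level $1-\eta/2$ gives $W(\epsilon)\ge(K-1)\eta/4$ for $\epsilon<\eta/2$. Also $W\le K\eta$ and $W(\eta)=0$. Hence, for this table,
$$\mathfrak R_T\asymp\min\{\eta T,\sqrt{\eta KT}\}.$$

**Comparison with Truncation.** The next result shows that a better analysis of the truncated algorithms could not give our rate.

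**Proposition 1.** Let $K=d\le T$ and $x_a=e_a$. There is a table with $\mathfrak R_T\le1$ on which both of the following algorithms of Huang and Wu have worst-case regret at least $\frac18\sqrt{(d-1)T}$: UCB-PCB with $\delta=T^{-2}$, and LinUCB-PCB with $\alpha\ge2+\sqrt{2\log T}$.

**Individual Feature Maps.** Theorem 1(b) takes the worst case over features. Unless P = NP, no efficiently computable formula is nearly tight for each feature map separately.

**Proposition 2.** For every $\zeta\in(0,\frac12)$, it is NP-hard to approximate $\mathfrak R_T$ within a factor $d^{1/2-\zeta}$ from the table, the features and $T$. This holds even for $K=2$ and $T=O(d^2)$.

## 8 Conclusion

The critical radius measures what a table of causal bounds is worth to a bandit agent. It determines the minimax regret up to a universal constant for unstructured rewards, and up to logarithms for linear rewards with worst-case features. We have not determined the exact logarithmic factors in the linear case. Our results take valid intervals as input and do not address their sharpness.

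# Appendix

## A Proof of Theorem 1

**Lemma 1.** For $\epsilon>0$, we have $r(\epsilon)\le4W(\epsilon)/\epsilon$.

*Proof.* For an active pair, the right endpoint of $M_{c,a}$ exceeds $\epsilon$, and the left endpoint is below $1-\epsilon$. The point of $M_{c,a}$ nearest to $\frac12$ is therefore $\frac12$, or lies in $(\epsilon,\frac12)$, or lies in $(\frac12,1-\epsilon)$. In each case $v\ge\epsilon/4$ there.

Take $r(\epsilon)$ active pairs with independent features. Their intervals are nested within each context. Choosing the above point in the smallest interval of each context gives a configuration of weight at least $r(\epsilon)\epsilon/4$. ∎

**Part (a).** Let $\kappa=\sqrt b\log T\ge1$. If $\epsilon_T=0$, Lemma 1 gives $r(\epsilon)=0$ for every $\epsilon>0$, so $\mathfrak R_T=0$. Otherwise take $\epsilon=\kappa\epsilon_T$. If $\epsilon\ge1$ or $r(\epsilon)=0$, regret $\epsilon T$ is attainable. In the remaining case,
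$$r\epsilon/4\le W(\epsilon)\le T\epsilon_T^2\le T\epsilon^2.$$
Thus $r/\epsilon\le4T$, so $J,\Lambda=O(\log T)$ and $\beta=O(b)$. Theorem 2 and Lemma 1 give
$$R_T\le5\epsilon T+O(\kappa^2)\,T\epsilon_T^2/\epsilon=O(\kappa T\epsilon_T).$$
The second inequality in (a) follows from $W\le W^{(d)}$.

**Part (b).** Let $0<\epsilon<\epsilon_T^{(d)}$, so that $W^{(d)}(\epsilon)>T\epsilon^2$. Take a maximizing configuration, and remove its lightest pair if it has $d$ pairs. At most $d-1$ pairs remain, with weight above $T\epsilon^2/2$. Theorem 4 gives a prior with regret at least $\epsilon T/64$.

Give the pairs with random means distinct features among $e_1,\dots,e_{d-1}$. Give every other pair the feature $\mu_{c,a}e_d$. Every instance of the prior is then linear, with $\theta_d=1$. Let $\epsilon\uparrow\epsilon_T^{(d)}$.

**Part (c).** For $\epsilon>\epsilon_T$, Theorem 3 gives $\mathfrak R_T\le6\epsilon T$. For $0<\epsilon<\epsilon_T$, Theorem 4 gives $\mathfrak R_T\ge\epsilon T/32$. Take limits. ∎

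## B Proof of Theorem 2

Let $\nu_c=\max_{a\in\mathcal B_1}\mu_{c,a}$ for an open context. Then $\nu_c\ge\ell_c$, and the best mean in context $c$ is at most $\nu_c+\epsilon$.

Call layer $j$ *accurate* if every estimate it computes has error at most $\delta_j$. Suppose all layers below $j$ are accurate. An arm attaining $\nu_c$ then survives each of them. Consequently, whenever layer $j$ is reached,
$$|\hat m_{j-1}-\nu_c|\le2\delta_j,\qquad\nu_c-8\delta_j\le\mu_{c,a}\le\nu_c\quad(a\in\mathcal B_j).\tag{1}$$
This is trivial for $j=1$, and it also applies to $\mathcal B_{J+1}$.

For a fixed layer $j$, write $\delta=\delta_j$ and $\tau=\tau_j$, and number its explorations $i=1,2,\dots$. Let $z_i,s_i,w_i$ be the quantities in step 2, let $\mu_i$ be the mean of the pulled arm, and let $\eta_i=Y_i-\mu_i$. Let $G_i$ be the value of $A_j$ after $i$ updates. Since $\delta>\epsilon/2$,
$$w_i\le\frac1{s_i}\le\frac1{10\delta}\le\frac1{5\epsilon},\qquad\frac1rI_r\preceq G_i\preceq\frac{2rT}\epsilon I_r.\tag{2}$$

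**Lemma 2.** With probability at least $1-1/T$, all layers are accurate.

*Proof.* We use Freedman's (1975) inequality. Suppose martingale differences satisfy $|\xi_i|\le R$ and their conditional variances sum to at most $\sigma^2$. Then
$$P\Big(\exists n:\Big|\sum_{i\le n}\xi_i\Big|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sigma^2+2Ru/3}\Big).$$

For $y\in\mathbb R^r$, define
$$\xi_i(y)=w_i\langle y,z_i\rangle\eta_i\,\mathbf 1\{\|y\|_{G_i}\le2\tau,\ s_i\ge v(\mu_i)\}.$$
The indicator is determined before $Y_i$ is drawn. Cauchy–Schwarz in the $G_{i-1}$ norm gives $|\xi_i(y)|\le2\tau^2/s_i\le\tau^2/(5\delta)$.

Since $w_is_i\le1$, a term with indicator one has conditional variance at most $w_i\langle y,z_i\rangle^2$. These quantities sum to at most $4\tau^2$, by the norm condition at the last such index.

Call $y$ *good* if all partial sums of $\xi_i(y)$ have absolute value at most $\delta/2$. A fixed $y$ fails to be good with probability at most
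$$2\exp\Big(-\frac{\delta^2/4}{8\tau^2+\tau^2/15}\Big)\le2e^{-\beta}.\tag{3}$$

Now consider an estimate for a vector $z$, computed after $n$ updates. Put $y=G_n^{-1}z$. Since step 2 did not apply, $\|y\|_{G_n}\le\tau$ and hence $\|y\|_2\le\sqrt r\tau$. Before clipping, the error is
$$\sum_{i\le n}w_i\langle y,z_i\rangle\eta_i-\frac1r\langle y,\vartheta\rangle,\tag{4}$$
and the last term has absolute value at most $\tau$. There are two cases.

*Case $\beta=\log(2JT^2K)$, with contexts fixed in advance.* Give each layer its own independent array of rewards, indexed by round and arm, and use it for that layer's explorations. Condition on the arrays of layers below $j$.

By induction over rounds, this fixes the rounds that reach layer $j$, their sets $\mathcal B_j$, their values $\hat m_{j-1}$, and all $z_i,s_i,w_i,G_i$. Indeed, step 2 never consults the earlier rewards of its own layer or of higher layers. The at most $KT$ vectors $y$ in (4) are thus fixed, while the $\eta_i$ remain independent and centered. By (3), all these vectors are good, in all layers, with probability at least $1-1/T$. In this case put $y'=y$.

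*Case $\beta=\log(2JT^2Q)$, with arbitrary contexts.* Cover the Euclidean ball of radius $\sqrt r\tau$ by a net of mesh $\tau\epsilon/(2rT)$. At most $(1+4r^{3/2}T/\epsilon)^r\le Q$ points are needed. By (3), all net points are good, in all layers, with probability at least $1-1/T$.

Let $y'$ be the net point nearest to $y$. By (2), we have $\|y-y'\|_{G_n}\le\tau$, and replacing $y$ by $y'$ changes the sum in (4) by at most $\tau$.

In either case, work on the stated event and use induction on $j$. If the lower layers are accurate, (1) gives $|\mu_i-\hat m_{j-1}|\le10\delta$ at each exploration, so $s_i\ge v(\mu_i)$. Also $\|y'\|_{G_i}\le2\tau$ for $i\le n$. All indicators in $\xi_1(y'),\dots,\xi_n(y')$ therefore equal one. The absolute value of (4) is at most $\delta/2+2\tau\le\delta$, and clipping cannot increase the error. ∎

**Lemma 3.** If all layers are accurate, the number $n_j$ of explorations in layer $j$ satisfies
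$$n_j\le72\beta\Lambda\,\big(W(\epsilon)+20r\delta_j\big)/\delta_j^2.$$

*Proof.* Every exploration has $w_i\|z_i\|^2_{G_{i-1}^{-1}}\ge\tau^2/s_i$, and $\tau^2/s_i\le1$.

For $q>0$, let $\rho(q)$ be the rank of $\{z_i:s_i>q\}$. Rebuild the matrix from $I_r/r$ using only the updates with $s_i>q$, with their original weights. Omitting updates increases inverse norms. So each retained update multiplies the determinant by at least $1+\tau^2/s_i$.

In the final matrix, at most $\rho(q)$ eigenvalues differ from $1/r$, and each is at most $2rT/\epsilon$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
$$\sum_{i:s_i>q}\frac{\tau^2}{s_i}\le2\Lambda\rho(q).$$

Scan the explorations in decreasing order of $s_i$, keeping each vector that is independent of those already kept. The resulting set $D$ has exactly $\rho(q)$ members with $s_i>q$. Integrating the last inequality over $q>0$ gives
$$n_j\tau^2\le2\Lambda\sum_{i\in D}s_i.\tag{5}$$

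It remains to turn $D$ into a configuration. Let $(c,a)$ be the pair of some $i\in D$. By (1), $U_{c,a}\ge\nu_c-8\delta$. In that round $|\mathcal B_j|\ge2$, so $\mathcal B_j$ contained an element other than arm 1. Its value is at most $U_{c,2}$, even if it is the virtual arm. Hence $U_{c,2}\ge\nu_c-8\delta$ as well.

Let $m_c$ be the minimum of $\nu_c$ and the right endpoints of the intervals $M_{c,a}$ represented in $D$. Then $m_c$ belongs to each of these intervals, and $|m_c-\nu_c|\le8\delta$. By (1), every $i\in D$ with context $c$ satisfies $s_i\le v(m_c)+20\delta$.

The pairs in $D$ are active and have independent features. Therefore $\sum_{i\in D}s_i\le W(\epsilon)+20r\delta$. Substitute this in (5). ∎

Suppose all layers are accurate. By (1), an exploration in layer $j$ costs at most $\epsilon+8\delta_j$. A context that is not open costs at most $\epsilon$, and so does a stop in step 1. A completed loop costs at most $\epsilon+4\delta_J\le5\epsilon$.

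The failure event contributes at most 1 to the expected regret. Since $\sum_{j\le J}1/\delta_j\le4/\epsilon$,
$$R_T\le5\epsilon T+576\,\beta\Lambda\big(4W(\epsilon)/\epsilon+20rJ\big)+1.$$
The last term is absorbed because $r\ge1$. ∎

## C Proof of Theorem 3

**Lemma 4.** Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$, and let $0<m<\mu$. Then
$$P\Big(\exists n:\ nm-\sum_{i\le n}Y_i>v(m)/\epsilon\Big)\le e^{-(\mu-m)/\epsilon}.$$

*Proof.* Put $\lambda=(\mu-m)/v(m)$ and $g(x)=x/(1-e^{-x})$. For $x>0$, we have $g(x)\ge1$, and $g(x)-x=x/(e^x-1)$ is decreasing. Therefore
$$\frac{1-e^{-\lambda m}}{1-e^{-\lambda}}=m\,\frac{g(\lambda)}{g(\lambda m)}\le m\big(1+\lambda(1-m)\big)=\mu.$$
By convexity, $\mathbb Ee^{-\lambda Y_i}\le1-\mu(1-e^{-\lambda})\le e^{-\lambda m}$. So $\exp(\lambda\sum_{i\le n}(m-Y_i))$ is a nonnegative supermartingale starting at 1. By the maximal inequality, it ever exceeds $e^{\lambda v(m)/\epsilon}$ with probability at most $e^{-\lambda v(m)/\epsilon}$. ∎

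Fix an open context that occurs $n$ times, and drop its subscript. Let $a^*$ be an optimal arm, with mean $\mu^*\ge\ell$. Draw in advance an infinite reward sequence for the index pulls of each active arm.

The function $m\mapsto N_am-v(m)/\epsilon$ is convex and vanishes at zero. The inequality defining $B_a$ thus holds on all of $[0,B_a]$.

If $a^*$ is inactive, put $Z=\ell$, so that $\mu^*-Z\le\epsilon$. Otherwise let $B^*(i)$ be its index after $i$ index pulls, and put
$$Z=\max\Big\{\ell,\ \min\big\{\mu^*,\ \inf_{i\ge0}B^*(i)\big\}\Big\}.$$
For $\ell<m<\mu^*$, the event $Z<m$ implies the event in Lemma 4, because $m\le U_{a^*}$. In both cases,
$$\mathbb E[\mu^*-Z]=\int_\ell^{\mu^*}P(Z<m)\,dm\le\epsilon.\tag{6}$$

The algorithm falls back on the safe arm only if $Z=\ell$. Each such pull costs at most $\mu^*-Z$.

Every index pull is made at an index of at least $Z$. Consider an arm $a\ne a^*$ that receives an index pull, and let $N_a,H_a$ be its final statistics. At its last index pull, $Z$ satisfied the defining inequality. Since rewards are nonnegative, $(N_a-1)Z\le H_a+v(Z)/\epsilon$. Hence
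$$N_a\mu^*-H_a\le N_a(\mu^*-Z)+v(Z)/\epsilon+1.\tag{7}$$

For this arm, $Z\le U_a$ and $Z\le U_{a^*}$. The two arms are distinct, so $Z\le U_2$ and $Z\in M_a$. The terms $v(Z)$ in (7) therefore sum to at most $W_c(\epsilon)$ over all such arms.

Wald's identity gives $\mathbb EH_a=\mu_a\mathbb EN_a$, so $\mathbb E[N_a\mu^*-H_a]$ is the regret from index pulls of $a$. Sum (7), add the fallback pulls, and apply (6). The regret in this context is at most
$$\epsilon n+W_c(\epsilon)/\epsilon+\#\{\text{active arms}\}.$$
Contexts that are not open cost at most $\epsilon$ per round. In the unstructured case, the number of active pairs is $r(\epsilon)$. Summing over contexts proves the first inequality, and Lemma 1 gives the second. ∎

## D Proof of Theorem 4

**One context.** Consider a context with $k\ge1$ pairs in $I$ and level $m$, where $v(m)>0$. Since the arms are sorted, $U_k>\ell+\epsilon$ and $\ell\le m\le\min\{U_k,U_2\}$. Put
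$$h=\max\{k-1,1\}\ge k/2,\qquad u=U_{h+1},\qquad y=\frac{\ell+m+u}3,\qquad\Delta=\frac\epsilon3.$$
Then $\ell\le m\le u$.

For each $a\le h$, the five points $\ell,\ \ell+\epsilon,\ m,\ u-\epsilon,\ u$ lie in $[L_a,U_a]$. The only inequality that needs checking is $u-\epsilon\ge L_a$. For $k=1$ it holds because the context is open. For $k\ge2$ it follows from $u=U_k>\ell+\epsilon$.

For $0\le t\le\Delta$,
$$y+t=\frac{(\ell+3t)+m+u}3,\qquad y-t=\frac{\ell+m+(u-3t)}3.$$
Thus $[y-\Delta,y+\Delta]\subseteq[L_a,U_a]$ for $a\le h$. By concavity, $v\ge v(m)/3$ on this interval.

Fix the mean of arm $h+1$ at $y$, which is allowed since $y\in[\ell,u]$. Fix the mean of each later arm $a$ at $L_a\le y$. In instance 0, arms $1,\dots,h$ have mean $y-\Delta$. Instance $a\in\{1,\dots,h\}$ raises the mean of arm $a$ to $y+\Delta$. Give instance 0 prior mass $\frac12$ and each other instance mass $\frac1{2h}$.

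The relevant Bernoulli divergence satisfies
$$\mathrm{kl}(y-\Delta,y+\Delta)=\int_{y-\Delta}^{y+\Delta}\frac{x-(y-\Delta)}{v(x)}\,dx\le\frac{2\epsilon^2}{3v(m)}.$$

Present this context for $n$ rounds, where $1\le n\le\lceil3kv(m)/(8\epsilon^2)\rceil$, and let $N_a$ count the pulls of arm $a$. The actions depend only on the first $n-1$ rewards and on the policy's randomness. Let $D_a$ be the total variation distance between their laws in instances 0 and $a$.

By the chain rule, the divergences from instance 0 to the $h$ alternatives sum to at most $(n-1)\,\mathrm{kl}(y-\Delta,y+\Delta)$. Pinsker's and Jensen's inequalities give
$$\frac1h\sum_{a\le h}D_a\le\sqrt{\frac{n-1}{2h}\cdot\frac{2\epsilon^2}{3v(m)}}\le\sqrt{\frac k{8h}}\le\frac12.$$
Since $\mathbb E_aN_a\le\mathbb E_0N_a+nD_a$, the prior-averaged regret is at least
$$\frac\Delta2\Big(\sum_{a\le h}\mathbb E_0N_a+\frac1h\sum_{a\le h}(n-\mathbb E_aN_a)\Big)\ge\frac{\Delta n}4=\frac{\epsilon n}{12}.\tag{8}$$

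**All contexts.** Use independent priors for the contexts of positive weight, and fix all other means at their lower bounds. At most $|I|$ means are random.

Present the contexts of positive weight in consecutive blocks of the maximal lengths allowed above, stopping at time $T$. Fill any remaining rounds arbitrarily. The history before a block is independent of that block's instance, so it acts as internal randomness and (8) applies.

The blocks cover at least $\min\{T,3\omega/(8\epsilon^2)\}$ rounds. The total regret is therefore at least $\min\{\epsilon T/12,\ \omega/(32\epsilon)\}$. ∎

## E Proof of Proposition 1

Give arm $K$ the interval $[\frac12,\frac12]$, and give the other arms $[0,\frac12+\frac1T]$. Always pulling arm $K$ has regret at most 1.

Let every other arm be Bernoulli with mean $\frac12-\Delta$, where $\Delta=\frac14\sqrt{(K-1)/T}$. By Hoeffding's inequality, with probability at least $1-T^{-2}$, the sum $H$ of the first $n$ rewards of arm $a$ is at least $n\mu_a-\sqrt{2n\log T}$ for all $a$ and all $n\le T$.

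The untruncated indices of the two algorithms are
$$\frac Hn+2\sqrt{\frac{\log T}n}\qquad\text{and}\qquad\frac H{n+1}+\frac\alpha{\sqrt{n+1}},$$
where the first is infinite for $n=0$. On the above event, both are at least $\mu_a+1/(2\sqrt{n+1})$.

In every round, some arm $a<K$ has $n+1\le2T/(K-1)$. Its index exceeds $\frac12$, also after truncation. The truncated index of arm $K$ is at most $\frac12$, so arm $K$ is never pulled on this event. Hence $R_T\ge\Delta T/2$. ∎

## F Proof of Proposition 2

Take a graph on vertices $1,\dots,n$ with independence number $\alpha$. Put $d=n+1$ and $T=5n^2$, and create two kinds of contexts:

- For each vertex $i$, one arm has feature $e_i$ and interval $[0,1]$. The other has feature $e_d$ and interval $[\frac12,\frac12]$.
- For each edge $ij$, both arms have feature $(e_i+e_j)/2$ and interval $[0,\frac38]$.

For a lower bound, let $\theta_i$ range over $[\frac14,\frac34]$ on a maximum independent set, and set the other vertex coordinates to zero. All constraints hold. The contexts of this set form an unstructured problem with $W(\epsilon)=\alpha/4$ for $\epsilon<\frac14$. Theorem 1(c) gives $\mathfrak R_T\ge\sqrt{\alpha T}/64$.

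For an upper bound, note that edge contexts cause no regret. For every consistent $\theta$, the set $\{i:\theta_i>\frac38\}$ is independent. Thus all but at most $\alpha$ vertex contexts have gap at least $\frac18$.

Run UCB1 separately in each vertex context. On two arms with gap $\Delta>0$, its regret in $t\le T$ rounds is at most $\min\{t\Delta,\ 8\log T/\Delta+5\}$ (Auer, Cesa-Bianchi and Fischer 2002). Summing over contexts and applying Cauchy–Schwarz gives
$$\mathfrak R_T=O\big(\sqrt{\alpha T\log T}+n\log T\big)=O\big(\sqrt{\alpha T}\,\log T\big).$$

An approximation of $\mathfrak R_T$ within $d^{1/2-\zeta}$ would therefore approximate $\alpha$ within $O(n^{1-2\zeta}\log^2n)$. Approximating the independence number within $n^{1-\zeta}$ is NP-hard (Zuckerman 2007). ∎
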